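# Line-Up Elections: Strongly Score Consistent, Unanimous Rules Are Tiered up to Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a line-up election, candidates are assigned to positions on the basis of a score matrix. Boehmer, Bredereck, Faliszewski, Kaczmarczyk, and Niedermeier showed that the utilitarian rule is the only score consistent OWA-rule. We consider arbitrary rules. Up to tie-breaking, the strongly score consistent and weakly unanimous rules are exactly the *tiered rules*, which fill groups of positions one after another, each by a weighted utilitarian step. This requires neither symmetry nor continuity. If all positions are treated alike, only the utilitarian rule and the rule selecting all line-ups remain, again up to tie-breaking. We also prove that the harmonic and inverse harmonic rules are strongly NP-hard to compute, which Boehmer et al. left open.

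***Keywords—*** Line-up elections, Assignment problem, Consistency, Axiomatic characterization, Ordered weighted averages.

## 1 Introduction

A club with two branches needs a chair and a treasurer, and Ada and Ben are the only volunteers. The members approve volunteers for offices, with the following result.

| | North: chair | North: treasurer | South: chair | South: treasurer |
|---|---|---|---|---|
| Ada | 9 | 7 | 2 | 7 |
| Ben | 3 | 1 | 3 | 9 |

The statutes say that the pair with the most approvals is appointed first. Each branch on its own therefore makes Ada the chair and Ben the treasurer. Once the ballots are pooled, however, Ada has 14 approvals for treasurer, and the offices are exchanged. The club could avoid such surprises by maximizing the total number of approvals, or by always electing the chair first. What other options does it have?

Boehmer et al. [1], who introduced line-up elections, call the violated property *score consistency*. They checked seven rules against seven axioms and found that the utilitarian rule performs best. In particular, it is the only score consistent rule among those maximizing an ordered weighted average (OWA). The only other rule they studied that is even weakly score consistent is the fixed-order rule.

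**Our Contributions.** We replace the comparison of selected rules by a classification over all rules. It holds for every fixed number of candidates and positions.

- Up to tie-breaking, the strongly score consistent and weakly unanimous rules are exactly the *tiered rules* (Theorem 1). The utilitarian and fixed-order rules both belong to this class. Under strong score Pareto optimality, the tiers and their weights must be fixed in advance.
- Weak score consistency and strong unanimity already force a rule to select the winner of some tiered rule whenever that rule meets no ties (Theorem 2).
- We derive exact characterizations of the weighted and unweighted utilitarian rules (Corollaries 1 and 2). We also show that six of the seven axioms of [1] can hold strongly at once, and that the seventh then fails even weakly if there are at least two positions (Proposition 2).
- Every efficiently computable family of non-negative OWA-vectors whose weights change polynomially often defines an NP-hard rule (Theorem 3). This settles the questions in [1] about the harmonic rule, the inverse harmonic rule, and arbitrary non-increasing OWA-rules.

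Characterizations by consistency go back to Young [12], whose method of passing to convex cones we use. Myerson [7] and Pivato [9] extended this work to abstract ballots. Without neutrality, Pivato obtains *balance rules*, which compare each pair of outcomes by a separate additive function. Our main task is to show that for line-ups such comparisons fit together into one system of tiers and position weights. Gonzalez and Pnevmatikos [2] use an axiom close to weak score consistency to characterize utilitarian choice among abstract alternatives. Our domain is more restricted, since the score of a position depends only on its own candidate. Tiered rules with one position per tier correspond to the sequential dictatorships of object allocation [8].

The longer proofs are in the appendix.

## 2 Our Model

We use the model of [1]. Fix a set $C$ of $m\ge2$ candidates and a set $P$ of $q$ positions, where $1\le q\le m$. An election is a matrix $S\in\mathbb Q^{C\times P}$, and $S(c,p)$ is the score of $c$ on $p$. A *line-up* $\pi$ gives each position $p$ a candidate $\pi_p$, using no candidate twice. A *rule* $f$ maps each election to a non-empty set of line-ups. It *refines* $g$ if $f(S)\subseteq g(S)$ for all $S$.

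Our arguments also use real matrices, with the following notation.

- $E_{c,p}$ has entry $1$ at $(c,p)$ and $0$ elsewhere, and $I_\pi=\sum_pE_{\pi_p,p}$.
- $R(c,v)$ has the vector $v\in\mathbb R^P$ in row $c$ and $0$ elsewhere.
- $U_\pi$ is the cone of matrices in which every $\pi_p$ has maximum score on $p$. In its interior $\operatorname{int}U_\pi$, all these maxima are unique.

## 3 Line-Up Elections as Assignment Problems

Maximizing the summed score is the Assignment Problem. We need its classical duality theorem [4, 11].

**Fact 1.** *A line-up $\pi$ maximizes $\sum_pS(\pi_p,p)$ if and only if there are prices $u_c\ge0$, equal to zero for unassigned candidates, such that $S(\pi_p,p)-u_{\pi_p}\ge S(c,p)-u_c$ for all $c$ and $p$. For rational $S$, the prices can be chosen rational.*

For OWA objectives, Lesca et al. [5] proved NP-hardness when arbitrary non-decreasing vectors are allowed. As noted in [1], this does not settle the inverse harmonic vector or the non-increasing vectors. Hastings et al. [3] gave approximation algorithms for OWA assignment and an exact algorithm for weights that are uniform on an interval.

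## 4 Voting Rules

**OWA-rules.** For $\Lambda=(\lambda_1,\dots,\lambda_q)$, the rule $f^\Lambda$ maximizes $\sum_k\lambda_k\,s[k]$, where $s[k]$ is the $k$-th largest score in the line-up. The *utilitarian rule* $f^{\rm ut}$ uses $(1,\dots,1)$. The *harmonic rule* uses $(1,\frac12,\dots,\frac1q)$, and the *inverse harmonic rule* uses the reverse of this vector.

**Weighted utilitarian rules.** For $w\in\mathbb R_{\ge0}^P$, the rule $f^w$ maximizes $\sum_pw_pS(\pi_p,p)$. For $w=0$ we get the *trivial rule*, under which all line-ups always win.

**Tiered rules.** A tiered rule works in rounds. Its *state* is the partial line-up built so far. As long as a position is open, the state alone determines which of two actions the rule takes.

1. It names a non-empty set $T$ of open positions, called a *tier*, and real weights $w_p>0$ for $p\in T$. It fills $T$ with unassigned candidates so as to maximize $\sum_{p\in T}w_pS(\pi_p,p)$.
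2. It stops, and every completion of the state wins.

A line-up wins if it results from some way of breaking ties. We identify descriptions that give the same winners. A tiered rule is *complete* if it never stops early. It is *static* if it is complete and its sequence of tiers and weights does not depend on the candidates chosen. The utilitarian rule is static with one tier, and the fixed-order rule of [1] is static with $q$ tiers.

A matrix is *tie-free* for a tiered rule $g$ if the maximizer is unique in each round. All other matrices lie in finitely many hyperplanes. A line-up $\pi$ determines the run of $g$ that leads to it. Hence the real matrices in which $\pi$ wins form a closed polyhedral cone $G_\pi\supseteq U_\pi$. Its interior consists of the tie-free matrices in which $\pi$ wins.

| Score consistency | Further axioms | Conclusion |
|---|---|---|
| strong | weak unanimity | tiered, up to tie-breaking |
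| strong | strong unanimity | complete tiered, up to tie-breaking |
| strong | strong Pareto optimality | static tiered, up to tie-breaking |
| strong | weak unanimity, position symmetry | trivial, or refines $f^{\rm ut}$ |
| strong | weak unanimity, continuity | equals some $f^w$ |
| weak | strong unanimity | selects the tie-free winners of a complete tiered rule |

*Table 1: What the axioms imply for an arbitrary rule.*

## 5 Axiomatic Analysis of Voting Rules

**Efficiency and fairness axioms.** We recall three properties from [1]. A line-up $\pi$ is

- *non-wasteful* if no unassigned $c$ has $S(c,p)>S(\pi_p,p)$ for some $p$;
- *score Pareto optimal* if no line-up scores at least as high on every position and higher on some;
- *reasonably satisfying* if $S(c,p)>S(\pi_p,p)$ implies that $c$ holds a position on which she scores at least $S(c,p)$.

A rule has such a property *weakly* if some winner always has it, and *strongly* if all winners always do. We mostly need much less.

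**Axiom 1 (Unanimity).** For every rational $S\in\operatorname{int}U_\pi$, we have $\pi\in f(S)$ in the weak version and $f(S)=\{\pi\}$ in the strong version.

Weak (strong) score Pareto optimality implies weak (strong) unanimity. If there is a spare candidate, non-wastefulness also suffices.

**Proposition 1.** *If $m>q$, every weakly non-wasteful and weakly score consistent rule is weakly unanimous.*

**Voting axioms.** Our central axiom is taken from [1].

**Axiom 2 (Score consistency).** If $f(S)\cap f(S')\ne\emptyset$, then $f(S+S')$ contains this intersection in the weak version and equals it in the strong version.

Three further axioms of [1] play a smaller role. For the last two, a rule must be defined on all non-empty subsets of $P$.

- *Monotonicity.* A winner $\pi$ still wins after some $S(\pi_p,p)$ is raised. The strong version also forbids new winners.
- *Position consistency.* Suppose that the restrictions of some line-up on $P'\cup P''$ to $P'$ and to $P''$ both win. Then this line-up wins. The strong version adds that every winner on $P'\cup P''$ is then of this form.
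- *Line-up enlargement monotonicity.* When a position is added, the candidate set of each old winner is contained in that of some new winner. The strong version adds that the candidate set of each new winner contains that of some old winner.

Finally, a rule is *position symmetric* (*candidate symmetric*) if it commutes with permutations of the positions (candidates). It is *continuous* if a line-up that wins in every term of a sequence with rational limit also wins in the limit.

**Characterizations.** The following is our main result.

**Theorem 1.** *Let $f$ be strongly score consistent and weakly unanimous. There is a unique tiered rule $g$ such that $f$ refines $g$ and $f(S)=g(S)$ whenever $S$ is tie-free for $g$. Moreover:*

1. *Every tiered rule arises from some such $f$.*
2. *A tiered rule arises from a strongly unanimous such $f$ if and only if it is complete. It arises from a strongly score Pareto optimal such $f$ if and only if it is static.*
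3. *If $f$ is position symmetric, then $f$ is trivial or $g=f^{\rm ut}$.*

We derive it from a result in which the strengths of the two axioms are exchanged.

**Theorem 2.** *Let $f$ be weakly score consistent and strongly unanimous. There is a unique complete tiered rule $g$ such that $g(S)\subseteq f(S)$ whenever $S$ is tie-free for $g$. If $f$ is strongly score Pareto optimal, then $g$ is static. If $f$ is position symmetric, then $g=f^{\rm ut}$.*

The inclusion in Theorem 2 can be strict. Consider the rule that selects every non-wasteful line-up whose summed score cannot be raised by rearranging its own candidates. It satisfies the hypotheses and is position symmetric. For the rows $a=(3,3)$, $b=(1,0)$, and $c=(0,2)$, it selects $(b,a)$ as well as the utilitarian winner $(a,c)$.

Further axioms remove the freedom in breaking ties.

**Corollary 1.** *A rule is strongly score consistent, weakly unanimous, and continuous if and only if it equals $f^w$ for some $w\in\mathbb R^P_{\ge0}$. The only non-trivial, position symmetric such rule is $f^{\rm ut}$.*

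*Proof.* Each $f^w$ clearly has the three properties. Conversely, take $g$ from Theorem 1. If $\pi\in g(S)$, then $S+\varepsilon I_\pi\in\operatorname{int}G_\pi$ for all $\varepsilon>0$. Continuity therefore gives $f=g$.

It suffices to show that $g$ never starts a second round with two or more candidates left. Suppose that it does so on the way to $\pi$. Let $T$ be the first tier and let $r$ belong to the second. Let $X$ be $I_\pi$ with the columns in $T$ set to zero, and let $Y=ME_{\pi_r,r}$ for a large integer $M$.

In $X$, all ways of filling $T$ are tied, so some $\sigma\in g(X)$ places $\pi_r$ in $T$. The run leading to $\sigma$ never consults the entry $(\pi_r,r)$. Thus $\sigma$ wins in both $X+Y$ and $X-Y$, and strong score consistency gives $g(2X)\subseteq g(X-Y)$. But $\pi$ wins in $2X$ and loses in $X-Y$, a contradiction.

The last claim follows from $f=g$ and Theorem 1(3). ∎

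**Corollary 2.** *Among rules defined on all non-empty subsets of $P$, only $f^{\rm ut}$ is position and candidate symmetric, strongly score Pareto optimal, strongly score consistent, and weakly position consistent.*

*Proof.* The utilitarian rule has these properties [1]. Let $f$ have them too. By Theorem 1(3), it refines $f^{\rm ut}$.

Let $\pi\in f^{\rm ut}(S)$. By Fact 1, $S$ is the sum of a rational $X\in U_\pi$ and matrices $R(c,u_c\mathbf 1)$, where $u_c>0$ is rational and $c$ is assigned in $\pi$. By score consistency, it suffices that $\pi$ wins in each summand.

On a single position, all best candidates win by candidate symmetry. Adding one position at a time, position consistency gives $\pi\in f(X)$. In $R(c,u_c\mathbf 1)$, some line-up containing $c$ wins, so by the two symmetries all such line-ups win. ∎

None of the rules in [1] satisfies more than five of the seven axioms studied there in the strong sense. The best possible number is six.

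**Proposition 2.** *(a) Every static tiered rule has a single-valued refinement that extends to all non-empty subsets of $P$ and strongly satisfies non-wastefulness, score Pareto optimality, score consistency, position consistency, monotonicity, and line-up enlargement monotonicity.*

*(b) If $q\ge2$, no weakly score consistent and strongly unanimous rule is weakly reasonably satisfying.*

**Summary.** A designer who wants strong score consistency and strong score Pareto optimality can choose an ordered partition of the positions, weights within each part, and a way to break ties. There is no other freedom. Both theorems need one of their two axioms in the strong form. In particular, they do not reprove the result of [1] that OWA-vectors with zero entries violate even weak score consistency.

## 6 Computational Complexity

A static tiered rule with rational weights yields a winner after at most $q$ assignment computations. OWA-rules behave differently.

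**Theorem 3.** *For each $q$, let $\Lambda_q$ be a non-negative rational vector of length $q$, computable in time polynomial in $q$. Suppose that for some $\gamma>0$ and all large $q$, at least $q^\gamma$ indices $k$ satisfy $\lambda_k\ne\lambda_{k+1}$. Then deciding whether some line-up reaches a given OWA value is NP-complete. For the harmonic and inverse harmonic rules, this holds even if $m=q$ and the scores are non-negative integers bounded by a polynomial in $q$.*

*Proof.* Membership in NP is clear. We reduce from Max-Cut in unweighted graphs, which is NP-complete [10]. Take a graph with $e\ge1$ edges and no isolated vertices, and encode cuts by variables $x_v\in\{0,1\}$.

*Ranks.* Choose $q$ polynomial in $e$ so that $\Lambda_q$ changes at least $8e+1$ times. Let $z$ be its last index with $\lambda_z>0$. At least $4e$ indices $k<z$ have non-zero differences $\lambda_k-\lambda_{k+1}$ of the same sign. From these we obtain $2e$ disjoint pairs $\{k,k+1\}$, and we give two pairs to each edge.

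For a pair, let $\kappa=(\lambda_k-\lambda_{k+1})/(\lambda_k+\lambda_{k+1})$, and let $\kappa'$ be the same quantity for the other pair of its edge. Define the *height* of the pair as
$$h=\frac{2}{(\lambda_k+\lambda_{k+1})\,|\kappa+\kappa'|}.$$
For an edge $uv$, let $(y,y')=(x_u,x_v)$ if the common sign is positive, and $(y,y')=(x_u,1-x_v)$ otherwise. Label the indices of its first pair by $y,y'$ and those of its second pair by $1-y,1-y'$.

Let $L$ be one more than the largest height. Set $\ell_k=L(q-k)$, except that $\ell_{k+1}=\ell_k$ for each chosen pair.

*Election.* There are positions $p_1,\dots,p_q$ and candidates $c_1,\dots,c_q$. For an unlabeled index $k\le z$, set $S(c_k,p_k)=\ell_k$.

For each vertex $v$, arrange the $2\deg(v)$ indices whose label involves $x_v$ in a cycle. Let $k$ be one of them, with successor $k^+$, label $y(x_v)$, and height $h$. Set
$$S(c_k,p_k)=\ell_k+h\,y(0),\qquad S(c_{k^+},p_k)=\ell_k+h\,y(1).$$
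All other scores are $-M$, where $\lambda_zM=1+Lq\sum_k\lambda_k$.

*Correctness.* If a line-up scores $-M$ on one of $p_1,\dots,p_z$, then its $z$-th largest score is $-M$ and its value is negative. Every other line-up has non-negative value. On the cycle of $v$, it either gives each $p_k$ the candidate $c_k$, which we read as $x_v=0$, or gives each $p_k$ the candidate $c_{k^+}$, which we read as $x_v=1$. Every vector $x$ occurs.

By the choice of $L$, each unlabeled position $p_k$ with $k\le z$ occupies rank $k$, and each pair occupies its own two ranks. Apart from a constant, a pair labeled $y,y'$ contributes
$$h\bigl(\lambda_k\max(y,y')+\lambda_{k+1}\min(y,y')\bigr)=\frac{y+y'+\kappa|y-y'|}{|\kappa+\kappa'|}.$$
The two pairs of $uv$ together thus contribute a constant plus $\operatorname{sgn}(\kappa)|y-y'|$. For either sign, this is a constant plus $|x_u-x_v|$. So the optimum equals a known constant plus the size of a maximum cut.

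For the two harmonic rules, we have $h\le2/|\lambda_k-\lambda_{k+1}|\le2q^2$, $\lambda_z\ge1/q$, and $\sum_k\lambda_k\le q$. Hence all scores are polynomially bounded. Add $M$ to every score, multiply by $2q$, and round down. Scaling turns the gap of $1$ between cut sizes into $2q$, while rounding lowers each OWA value by at most $q$. The gap therefore survives. ∎

## 7 Discussion

The utilitarian rule's good standing in [1] does not depend on which rules it was compared with. Up to tie-breaking, it is the only non-trivial, position symmetric rule that is strongly score consistent and weakly unanimous. Without symmetry, positions may differ in priority and in weight, and the fixed-order rule is the extreme case.

Two questions remain. First, Theorem 1 does not describe all tie-breaking schemes that preserve strong score consistency. Second, Theorem 3 says nothing about OWA-vectors whose weights change only a few times.

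## A Missing Proofs

We first turn a rule into a family of convex cones. From these we read off exchange rates between positions and show that the rates define a tiered rule. Fact 1 then carries the information about pairs of positions over to all elections.

### A.1 Cones

For a weakly score consistent rule $f$, let
$$A_\pi=\{S\in\mathbb Q^{C\times P}:\pi\in f(tS)\text{ for all rational }t>0\},$$
and let $K_\pi$ be its closure in $\mathbb R^{C\times P}$. We say that $\sigma\ne\pi$ *beats* $\pi$ in $S$ if $S(\sigma_p,p)>S(\pi_p,p)$ for every $p$ with $\sigma_p\ne\pi_p$.

**Lemma 1.** *Let $f$ be weakly score consistent.*

*(a) The sets $A_\pi$ cover $\mathbb Q^{C\times P}$. The sets $K_\pi$ are convex cones, possibly empty, that cover $\mathbb R^{C\times P}$.*

*(b) Every rational point of $\operatorname{int}K_\pi$ lies in $A_\pi$.*

*(c) If $f$ is weakly unanimous, then $U_\pi\subseteq K_\pi$.*

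*(d) If $f$ is strongly unanimous, then no winner is beaten, and $\pi$ is unbeaten in every $S\in K_\pi$.*

*Proof.* (a) We have $f(X)\subseteq f(nX)$ for every positive integer $n$. So the non-empty finite sets $f(S/n!)$ decrease with $n$ and have a common element $\pi$. Every positive rational is an integer multiple of some $1/n!$, whence $S\in A_\pi$. Each $A_\pi$ is closed under addition and positive rational scaling. Now take closures.

(b) Take a full-dimensional simplex in $K_\pi$ that contains the point in its interior. Perturb its vertices slightly so that they lie in $A_\pi$. The barycentric coordinates of the point are then positive and rational.

(c) The rational points of $\operatorname{int}U_\pi$ lie in $A_\pi$.

(d) Suppose that $\pi\in f(S)$ is beaten by $\sigma$. Define a rational matrix $X$ by $X(\pi_p,p)=0$, by $X(\sigma_p,p)=-\varepsilon$ whenever $\sigma_p\ne\pi_p$, and by $-M$ elsewhere. For small $\varepsilon>0$ and large $M$, we have $X\in\operatorname{int}U_\pi$ and $S+X\in\operatorname{int}U_\sigma$. Then $\pi\in f(S+X)=\{\sigma\}$, a contradiction. The claim extends to $K_\pi$ because being beaten is an open condition. ∎

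We often need to isolate a small part of an election. Fix $\pi$ and a set $Q\subseteq P$. Let $D$ consist of the candidates that $\pi$ places on $Q$, possibly together with some unassigned ones. A matrix is *confined to* $(D,Q)$ if

- each $p\in Q$ scores all of $D$ strictly above all other candidates, and
- each $p\notin Q$ has $\pi_p$ as its unique best candidate.

The entries on $D\times Q$ can be prescribed freely. In such a matrix, every unbeaten line-up $\tau$ agrees with $\pi$ outside $Q$ and fills $Q$ from $D$. To see this, keep the pairs of $\tau$ in $D\times Q$, fill the rest of $Q$ from $D$, and use $\pi$ outside $Q$. The result either equals $\tau$ or beats it.

### A.2 Exchange Rates

In this subsection, $f$ is weakly score consistent and strongly unanimous.

**Lemma 2.** *For every line-up $\pi$ and distinct positions $p,r$, there are unique numbers $\alpha_\pi(p,r),\alpha_\pi(r,p)\ge0$ with sum $1$ such that all $S\in K_\pi$ satisfy*
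$$\alpha_\pi(p,r)\bigl(S(\pi_p,p)-S(\pi_r,p)\bigr)+\alpha_\pi(r,p)\bigl(S(\pi_r,r)-S(\pi_p,r)\bigr)\ge0.\tag{1}$$
*These two rates are the same for the line-up $\sigma$ obtained by swapping the candidates on $p$ and $r$. Furthermore, $R(\pi_p,v)\in K_\pi$ whenever $v\ge0$ is supported on $\{p,r\}$ and $\alpha_\pi(p,r)v_p>\alpha_\pi(r,p)v_r$.*

*Proof.* Let $d(S)\in\mathbb R^2$ be the pair of score differences in (1). By Lemma 1(d), the convex cone $d(K_\pi)$ misses the open negative quadrant. Separation gives a vector $\alpha\ge0$ with coordinate sum $1$ such that $\alpha\cdot d\ge0$ on $K_\pi$. Likewise, there is such a vector $\beta$ with $\beta\cdot d\le0$ on $K_\sigma$.

Every point of $\mathbb R^2$ equals $d(S)$ for some $S$ confined to $(\{\pi_p,\pi_r\},\{p,r\})$, and such an $S$ lies in $K_\pi\cup K_\sigma$. The two half-planes therefore cover $\mathbb R^2$, which forces $\alpha=\beta$. This holds for all admissible choices of $\alpha$ and $\beta$, so they are unique.

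For the last claim, let $S=R(\pi_p,v)+\varepsilon(I_\pi+I_\sigma)$ with $\varepsilon>0$. It is confined in the same way, and $d(S)=(v_p,-v_r)$. Hence $S\notin K_\sigma$, so $S\in K_\pi$. Let $\varepsilon\to0$. ∎

**Lemma 3.** *For each $\pi$, there are an ordered partition $(T_1^\pi,T_2^\pi,\dots)$ of $P$ and weights $w^\pi_p>0$ with the following properties. If $p$ is in an earlier part than $r$, then $\alpha_\pi(p,r)=1$. If they are in the same part, then $\alpha_\pi(p,r)=w^\pi_p/(w^\pi_p+w^\pi_r)$.*

*Proof.* Write $\alpha=\alpha_\pi$. We first show that distinct positions $p_1,p_2,p_3$ satisfy the product rule known from Luce's choice theory [6]:
$$\alpha(p_1,p_2)\alpha(p_2,p_3)\alpha(p_3,p_1)=\alpha(p_2,p_1)\alpha(p_3,p_2)\alpha(p_1,p_3).\tag{2}$$
If not, we may assume that the left side is larger. Read indices modulo $3$. The numbers $\rho_i=\alpha(p_{i+1},p_i)/\alpha(p_i,p_{i+1})$ are then well defined and have product less than $1$. Choose $\rho_i'>\rho_i$ with product $1$, and $\mu_i>0$ with $\mu_i=\rho_i'\mu_{i+1}$. For some $\delta\in(0,1)$, we have $\delta\mu_i>\rho_i\mu_{i+1}$ for all $i$.

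By Lemma 2, $K_\pi$ contains the three matrices
$$\delta\mu_iE_{\pi_{p_i},p_i}+\mu_{i+1}E_{\pi_{p_i},p_{i+1}}.$$
In their sum, moving each $\pi_{p_i}$ to $p_{i+1}$ yields a line-up that beats $\pi$. This contradicts Lemma 1(d) and proves (2).

Let $p\succeq r$ mean that $p=r$ or $\alpha(p,r)>0$. This relation is complete, and it is transitive by (2). Its equivalence classes, from highest to lowest, form the partition. In each class, fix $p_0$ and set $w^\pi_{p_0}=1$ and $w^\pi_p=\alpha(p,p_0)/\alpha(p_0,p)$ for $p\ne p_0$. Then (2) gives $\alpha(p,r)/\alpha(r,p)=w^\pi_p/w^\pi_r$ within the class. ∎

We call the sets $T_i^\pi$ the tiers of $\pi$. Next we compare different line-ups. A *move at $p$* gives $p$ a new candidate $c$. If $c$ held a position $s$, then $s$ receives the former candidate of $p$.

**Lemma 4.** *Let $\sigma$ arise from $\pi$ by such a move. Assume that (i) $c$ is unassigned in $\pi$, or (ii) $f$ is strongly score Pareto optimal, or (iii) $\alpha_\pi(p,s)>0$. Then $\alpha_\sigma(p,r)=\alpha_\pi(p,r)$ for all $r\ne p$.*

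*Proof.* For $r=s$, this is part of Lemma 2. Otherwise, put $a=\pi_r$, $b=\pi_p$, and $D=\{a,b,c\}$. Let $Q$ consist of $p$, $r$, and, if it exists, $s$. Six line-ups fill $Q$ from $D$ and agree with $\pi$ elsewhere. Write $\langle x,y\rangle$ for the one with $x$ on $p$ and $y$ on $r$. Thus $\pi=\langle b,a\rangle$ and $\sigma=\langle c,a\rangle$.

Put $\beta=\alpha_\pi(p,r)$ and $\beta'=\alpha_\sigma(p,r)$. By Lemma 2, the hypotheses are symmetric in $\pi$ and $\sigma$, so it suffices to refute $\beta'<\beta$. Choose rationals $\theta\in(\beta',\beta)$ and $0<\varepsilon<\min(\beta-\theta,\theta-\beta')$. Take a rational matrix $S$ confined to $(D,Q)$ with these entries:

| | $p$ | $r$ | $s$ |
|---|---|---|---|
| $a$ | $1-\theta$ | $\theta$ | $-\delta$ |
| $b$ | $\varepsilon$ | $0$ | $\delta$ |
| $c$ | $0$ | $\varepsilon$ | $0$ |

In case (i), the last column is absent. In case (ii), we take $\delta=0$, and in case (iii) we take a small $\delta>0$.

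By Lemma 1, $S\in A_\tau$ for one of the six line-ups $\tau$. Two of them violate (1) for the positions $p,r$:

- For $\langle b,a\rangle$, the left side is $\theta-\beta+\beta\varepsilon<0$.
- For $\langle a,c\rangle$, whose rate is $\beta'$ by Lemma 2, it is $\beta'-\theta+(1-\beta')\varepsilon<0$.

In each of the other four, $p$ or $r$ gains by taking the third member of $D$. Position $p$ takes $a$ in $\langle b,c\rangle$ and $\langle c,b\rangle$, position $r$ takes $c$ in $\langle a,b\rangle$, and position $p$ takes $b$ in $\langle c,a\rangle$.

In case (i), all four are therefore beaten. In case (ii), they are score Pareto dominated, since $s$ is indifferent. In case (iii), $s$ also gains in the first three exchanges, so those line-ups are beaten. The fourth is $\sigma$, and it violates (1) for the positions $p,s$, because
$$-\varepsilon\alpha_\pi(p,s)+\delta\alpha_\pi(s,p)<0$$
for small $\delta$. In every case no $\tau$ is left, a contradiction. ∎

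**Lemma 5.** *If $\tau$ agrees with $\pi$ on $T^\pi_1\cup\dots\cup T^\pi_{i-1}$, then $\tau$ and $\pi$ have the same first $i$ tiers, with the same weights up to scaling within tiers. If $f$ is strongly score Pareto optimal, all line-ups have the same tiers and, in this sense, the same weights.*

*Proof.* Fix $j\le i$ and $p\in T_j^\pi$, and let $B$ be the union of the first $j-1$ tiers of $\pi$. We turn $\pi$ into $\tau$ by moves at $p$. For each $s\notin B\cup\{p\}$ in turn, bring $\tau_s$ to $p$ if it is not already there, and then swap the candidates on $p$ and $s$. Finally, bring $\tau_p$ to $p$ if necessary.

No move touches $B$, and $\alpha_\pi(p,s)>0$ for all $s\notin B\cup\{p\}$. By Lemma 4 and induction, every move preserves the rates $\alpha(p,\cdot)$. These rates determine the set of positions preceding $p$, the tier of $p$, and the weight ratios in that tier. This proves the first claim.

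Under strong score Pareto optimality, Lemma 4 applies to all moves. The same argument then works with $B=\emptyset$ for every $p$ and $\tau$. ∎

**Lemma 6.** *Let $p\in T_i^\pi$. Suppose that $v\ge0$ vanishes on the earlier tiers and that $w^\pi_rv_r\le w^\pi_pv_p$ for all $r\in T_i^\pi$. Then $R(\pi_p,v)\in K_\pi$.*

*Proof.* For $\varepsilon>0$, the non-negative matrix $S=R(\pi_p,v)+\varepsilon I_\pi$ lies in some $K_\tau$. It suffices to show that $\tau=\pi$.

Suppose first that $\tau$ differs from $\pi$ on a tier before $T_i^\pi$. Take the first such tier and a position $t$ in it with $\tau_t\ne\pi_t$. The only non-zero entry in column $t$ or in row $\pi_t$ is $S(\pi_t,t)=\varepsilon$. Since $\tau$ is unbeaten, it assigns $\pi_t$ to some position $s$. This position is not in a tier before that of $t$, so $\alpha_\tau(t,s)>0$ by Lemma 5. But then the left side of (1) for $\tau,t,s$ is at most $-\varepsilon\alpha_\tau(t,s)<0$, a contradiction.

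So $\tau$ agrees with $\pi$ on the earlier tiers, and Lemma 5 gives $\alpha_\tau(p,\cdot)=\alpha_\pi(p,\cdot)$. Suppose that $\tau\ne\pi$. Since $\pi$ does not beat $\tau$, we must have $\tau_r=\pi_p$ for some $r\ne p$. The position $r$ is in $T_i^\pi$ or later. Hence $\alpha_\pi(p,r)>0$ and $\alpha_\pi(p,r)v_p\ge\alpha_\pi(r,p)v_r$. The left side of (1) for $\tau,p,r$ is thus at most
$$-\alpha_\pi(p,r)(v_p+\varepsilon)+\alpha_\pi(r,p)v_r<0,$$
again a contradiction. ∎

### A.3 Proof of Theorem 2

Define $g$ as follows. In the state given by restricting $\pi$ to $T^\pi_1\cup\dots\cup T^\pi_{i-1}$, it fills $T^\pi_i$ using the weights $w^\pi$. By Lemma 5, this is a well-defined complete tiered rule, and it is static if $f$ is strongly score Pareto optimal.

We show that $G_\pi\subseteq K_\pi$. Let $S\in G_\pi$, and drop the superscript $\pi$. Apply Fact 1 to round $i$, that is, to the scores $w_pS(c,p)$ on $T_i$ and the candidates still available. This gives a price $u_c\ge0$ for each candidate that $\pi$ places on $T_i$. All other available candidates have price zero in this round. For each $c$ placed on $T_i$, define
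$$v^c_r=\begin{cases}0&\text{if $r$ is in an earlier tier},\\ u_c/w_r&\text{if }r\in T_i,\\ M&\text{if $r$ is in a later tier},\end{cases}$$
where $M>0$ is large. By Lemma 6, $R(c,v^c)\in K_\pi$.

Consider $X=S-\sum_cR(c,v^c)$, where the sum runs over all candidates in $\pi$. In a column $p\in T_i$, the price inequalities say that $\pi_p$ is best in $X$ among the candidates available in round $i$. The scores of all other candidates in this column have been lowered by $M$. So for large $M$, we have $X\in U_\pi\subseteq K_\pi$. As $K_\pi$ is a convex cone, $S\in K_\pi$.

If a rational $S$ is tie-free with winner $\pi$, then $S\in\operatorname{int}G_\pi\subseteq\operatorname{int}K_\pi$. Lemma 1(b) gives $\pi\in f(S)$, as required.

For uniqueness, let $\tilde g$ be any complete tiered rule with the stated property. Its cones satisfy $\tilde G_\pi\subseteq K_\pi$, so (1) holds on them. The rule $\tilde g$ is itself weakly score consistent and strongly unanimous. By the uniqueness in Lemma 2, it has the same rates as $f$. The numbers obtained from its own tiers and weights by the formulas of Lemma 3 also satisfy (1) on $\tilde G_\pi$, so they are these rates. Hence $\tilde g=g$.

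Finally, let $f$ be position symmetric, and let $\sigma$ be $\pi$ with the candidates on $p$ and $r$ swapped. Symmetry gives $\alpha_\pi(p,r)=\alpha_\sigma(r,p)$, and Lemma 2 gives $\alpha_\sigma(r,p)=\alpha_\pi(r,p)$. So all rates equal $\frac12$, and $g=f^{\rm ut}$. ∎

### A.4 Proof of Theorem 1

Strong score consistency gives $f(tS)=f(S)$ for rational $t>0$. Thus $A_\pi$ is simply the set of elections in which $\pi$ wins. Let $[\pi]=\{\sigma:A_\sigma=A_\pi\}$, and let $F_\pi$ be the set of positions on which the members of $[\pi]$ do not all agree.

*Step 1: We have $f(S)=[\pi]$ for every rational $S\in\operatorname{int}K_\pi$.* Lemma 1(b) gives $[\pi]\subseteq f(S)$. Let $\sigma\in f(S)$ and $X\in A_\pi$. For small rational $\varepsilon>0$, we also have $S-\varepsilon X\in A_\pi$. Hence
$$f(S)=f(\varepsilon X)\cap f(S-\varepsilon X),$$
so $\sigma\in f(X)$. This shows $A_\pi\subseteq A_\sigma$. In particular, $S\in\operatorname{int}K_\sigma$, and the same argument gives the reverse inclusion.

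*Step 2: Membership in $K_\pi$ does not depend on the columns in $F_\pi$, and $[\pi]$ consists of all line-ups that agree with $\pi$ outside $F_\pi$.* Let $\sigma\in[\pi]$ with $\sigma_p\ne\pi_p$. The cone $K_\pi$ contains $U_\pi$ and $U_\sigma$. It therefore contains $-E_{c,p}$ for every $c$, as well as $\sum_cE_{c,p}$. So it contains every matrix supported on column $p$, which proves the first claim.

If $\tau$ agrees with $\pi$ outside $F_\pi$, it follows that $I_\tau\in\operatorname{int}K_\pi$. By unanimity and Step 1, $\tau\in f(I_\tau)=[\pi]$.

*Step 3: Construction of $g$.* Let $f'(S)$ consist of the members of $f(S)$ with the largest summed score. This rule is strongly unanimous. It is also strongly score consistent. Indeed, a common winner of $f'(S)$ and $f'(S')$ maximizes both sums on $f(S+S')=f(S)\cap f(S')$, so the maximizers of their total are exactly the common winners.

Theorem 2, applied to $f'$, yields a complete tiered rule $g'$ whose cones satisfy $G'_\pi\subseteq K_\pi$. Let $\alpha'$ denote the rates of $f'$.

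Take $p\notin F_\pi$ and $r\in F_\pi$, and let $S=I_\pi+ME_{\pi_p,r}$ for a positive integer $M$. Steps 1 and 2 give $f(S)=[\pi]$. No member of $[\pi]$ places $\pi_p$ on $r$, so $f'(S)=\{\pi\}$. Inequality (1) now reads
$$\alpha'_\pi(p,r)+\alpha'_\pi(r,p)(1-M)\ge0.$$
As $M$ is arbitrary, $\alpha'_\pi(r,p)=0$. Thus $P\setminus F_\pi$ is a union of initial tiers of $\pi$, and the restriction of $\pi$ to it is a state of $g'$.

Let $g$ act like $g'$, except that it stops in all these states. The classes $[\pi]$ are pairwise equal or disjoint. By Step 2, the run of $g$ leading to $\pi$ therefore ends exactly when $P\setminus F_\pi$ has been filled.

*Step 4: Comparison of $f$ and $g$.* Let $S$ be tie-free for $g$, and let $\pi\in g(S)$. Replacing the columns in $F_\pi$ by those of $I_\pi$ gives a matrix in $\operatorname{int}G'_\pi$. By Step 2, $S\in\operatorname{int}K_\pi$, so $f(S)=[\pi]=g(S)$.

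Now let $S$ be any election and $\sigma\in f(S)$. There are arbitrarily small rational $X\in\operatorname{int}U_\sigma$ for which $S+X$ is tie-free. For these, $\sigma\in f(S+X)=g(S+X)$. Since $G_\sigma$ is closed, $\sigma\in g(S)$. So $f$ refines $g$.

Any two tiered rules with these properties agree on all elections outside finitely many hyperplanes. Their cones are closed and full-dimensional, so they coincide. This proves uniqueness.

*Step 5: The remaining claims.* If $f$ is strongly unanimous, then $[\pi]=f(I_\pi)=\{\pi\}$ for all $\pi$, so $g=g'$ is complete. If $f$ is strongly score Pareto optimal, then so is $f'$, and $g=g'$ is static.

If $f$ is position symmetric, then so is $f'$, and $g'=f^{\rm ut}$. Either $g=g'$, or $g$ stops at once. In the latter case all line-ups form one class, so $f$ is trivial.

Conversely, given a tiered rule, break ties in each round by a fixed order of the possible assignments. The resulting rule is weakly unanimous, and strongly so if the tiered rule is complete. If $S$ and $S'$ have a common winner, their runs coincide. In each round of this run, the maximizers for $S+S'$ are the common maximizers for $S$ and $S'$. So $S+S'$ has the same run, which proves strong score consistency.

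For static rules, Proposition 2(a), proved independently below, supplies a strongly score consistent and strongly score Pareto optimal refinement. ∎

### A.5 Proofs of the Propositions

*Proof of Proposition 1.* Fix $\pi$ and a candidate $d$ unassigned in $\pi$. Let $X\in U_\pi$ be rational and supported on one column $p$. For rational $\varepsilon>0$, put
$$S=X+\varepsilon\bigl(2I_\pi+R(d,\mathbf 1)\bigr).$$
A non-wasteful line-up in $S$ uses every $\pi_r$, since $\pi_r$ is the unique best candidate for $r$. So it leaves $d$ unassigned. Each $r\ne p$ must then receive a candidate at least as good as $d$, and this can only be $\pi_r$.

Thus $\pi$ is the only non-wasteful line-up in every positive multiple of $S$, and $S\in A_\pi$. Taking limits and sums gives $U_\pi\subseteq K_\pi$. Weak unanimity follows from Lemma 1(b). ∎

*Proof of Proposition 2.* (a) Let the tiers be $T_1,\dots,T_k$, with weights $w$. Give the candidate-position pairs distinct powers of two $b(c,p)$. On $P'\subseteq P$, select the line-up that lexicographically maximizes
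$$\Bigl(\sum_{p\in T_1\cap P'}w_pS(\pi_p,p),\ \dots,\ \sum_{p\in T_k\cap P'}w_pS(\pi_p,p),\ \sum_{p\in P'}b(\pi_p,p)\Bigr).$$
The last coordinate makes the winner unique. On $P$, the rule refines the tiered rule, because every partial line-up can be completed. As the rule is single-valued, it suffices to check the weak version of each axiom.

Positive weights give score Pareto optimality, and hence non-wastefulness. Raising $S(\pi_p,p)$ improves the vector of $\pi$ at least as much as that of any other line-up, which gives monotonicity. Score consistency holds because sums of lexicographically positive vectors are lexicographically positive, and halving the last coordinate preserves this.

For the two remaining axioms, fix $S$ and set
$$\hat S(c,p)=\varepsilon^iw_pS(c,p)+\varepsilon^{k+1}b(c,p)\qquad(p\in T_i).$$
For small $\varepsilon>0$, our winner on every $P'$ is the unique utilitarian winner for $\hat S$ on $P'$. This remains true for a close rational approximation of $\hat S$. The utilitarian rule weakly satisfies position consistency and line-up enlargement monotonicity [1], so our rule does too.

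(b) Fix $\pi$ and positions $p,r$ with $\alpha_\pi(p,r)\ge\frac12$. Let $\sigma$ swap their candidates. Take a rational matrix $S$ confined to $(\{\pi_p,\pi_r\},\{p,r\})$ with
$$S(\pi_p,p)=2,\quad S(\pi_r,p)=0,\quad S(\pi_p,r)=4,\quad S(\pi_r,r)=3.$$
In each positive rational multiple of $S$, only $\pi$ and $\sigma$ can win, by Lemma 1(d). The pair $(\pi_p,r)$ shows that $\pi$ is not reasonably satisfying. Weak reasonable satisfaction would thus give $S\in A_\sigma$. But the left side of (1) for $\sigma$ equals $-2\alpha_\pi(p,r)+\alpha_\pi(r,p)<0$, a contradiction. ∎
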